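# CONVEX LIFTS OF COMPACT REGULAR ANALYTIC PROGRAMS: WHEN NECESSARY OPTIMALITY CONDITIONS ARE SUFFICIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider minimizing a nonconstant real analytic function over a compact connected set of dimension at least two, defined by real analytic equations and a closed convex subanalytic set. Every feasible point is assumed regular. A convex lift is a finite collection of substitutions $x=\Phi(y)$ that together cover the feasible set, each producing a convex program with the original optimal value.

We show that every local minimizer is global if and only if there is a continuous convex lift. If the solutions are also isolated, the program consists of polyhedral convex programs glued along their boundaries. The first-order necessary condition implies global optimality if and only if there is a $C^\infty$ lift by a single convex program. Under nondegeneracy and strict complementarity, the second-order necessary condition implies global optimality if and only if there is a lift with Hölder exponent $1/2$. No additional variables are needed, and $C^\infty$ cannot be replaced by analytic.

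## SIGNIFICANCE AND EXPLANATION

Numerical methods for nonlinear programming usually find points that satisfy necessary optimality conditions. In many nonconvex problems these points turn out to be global solutions. A common way to prove this is to find a substitution that makes the problem convex.

For the programs described above, we show that such a proof is always available, provided the substitution need not be one-to-one. Its smoothness records which optimality condition is sufficient. The feasible set may have any topology, the solution set may be singular, and saddle points are allowed. These are existence theorems, and they do not provide an efficient way to find the substitution.

## 1. Introduction: convex lifts.

We study the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad x\in C. \tag{1.1}$$

Write $F$ for its feasible set, $f_*$ for its optimal value, and $S$ for its set of global minimizers. **The following assumptions are in force throughout.**

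- The functions $f:\Omega\to\mathbb R$ and $h:\Omega\to\mathbb R^m$ are real analytic on an open set $\Omega\subset\mathbb R^n$.
- The set $C$ is closed, convex and subanalytic. Polyhedra and the second-order and semidefinite cones qualify.
- The set $F$ is nonempty, compact and connected, and $f$ is not constant on it.
- Every $x\in F$ is regular in the sense of Robinson [12], meaning that $h'(x)T_C(x)=\mathbb R^m$. The number $d:=\dim C-m$ is at least $2$.

A point $x\in F$ is *stationary* if $f'(x)+h'(x)^*\lambda\in-N_C(x)$ for some $\lambda$. By [12, Section 3], this is equivalent to $f'(x)e\ge0$ for all $e\in T_F(x)$. Robinson derived this condition, and its second-order companion, by constructing feasible arcs. We ask what structure (1.1) must have if these conditions imply global optimality.

Convexity after a one-to-one change of variables is too much to expect. For $f=(x_1x_2)^2$ on a disc centered at the origin, every stationary point is optimal, but $S$ is a cross, which is not homeomorphic to a convex set. For $f=\sum a_ix_i^2$ on the unit sphere, with distinct $a_i$, there are two solutions and there are saddle points. However, the substitutions $x_i=\pm\sqrt{y_i}$ cover this second problem by linear programs. This suggests a definition.

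DEFINITION: A *convex lift* of (1.1) consists of finitely many compact convex sets $K_j\subset\mathbb R^d$ with nonempty interior, called *pieces*, and continuous maps $\Phi_j:K_j\to F$, such that the sets $\Phi_j(K_j)$ cover $F$ and each $f\circ\Phi_j$ is convex with minimum value $f_*$.

A lift is called smooth, analytic or Hölder if all the $\Phi_j$ are. Here "smooth" means $C^\infty$, and a map on a closed set is smooth if it has smooth local extensions.

Let $p$ be the number of components of $S$, which is finite because $S$ is compact and subanalytic. Each piece has a connected set of minimizers, so a lift has at least $p$ pieces.

PROPOSITION 1.1: *Suppose (1.1) has a convex lift, and let $x\in F\setminus S$. There is a continuous arc $x_\tau$ in $F$, $0\le\tau\le1$, starting at $x$, with*

$$f(x_\tau)\le f(x)-\tau\,[f(x)-f_*]. \tag{1.2}$$

*If the lift has Hölder exponent $\alpha$, then $\|x_\tau-x\|\le L\tau^\alpha$ with $L$ independent of $x$. Consequently, for some $c>0$ depending on $x$,*

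$$f(x_\tau)-f(x)\le-c\,\|x_\tau-x\|^{1/\alpha}. \tag{1.3}$$

PROOF: Write $x=\Phi_j(y)$, let $y_*$ minimize $f\circ\Phi_j$, and take $x_\tau=\Phi_j(y+\tau(y_*-y))$. ∎

Our main results are converses to this observation.

- Every local minimizer is global exactly when a continuous lift exists (Theorem 2.3).
- Every stationary point is a global minimizer exactly when a smooth lift exists, and then one piece suffices (Theorem 4.1).
- Under nondegeneracy and strict complementarity, the second-order condition implies global optimality exactly when a lift with Hölder exponent $1/2$ exists (Theorem 4.2).

The argument of Proposition 1.1 is familiar. It underlies hidden convexity [7] and the convex liftings used in control [14], where the substitution is assumed or is found for a particular problem. Hanson [9] and Martin [11] treated sufficiency of the Kuhn–Tucker conditions through invexity. Zang and Avriel [13] characterized the absence of nonglobal local minimizers by semicontinuity of level sets. These characterizations do not produce a convex program.

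The closest converse results known to us concern unconstrained functions without saddle points. A proper smooth function with a single critical point, a minimizer, becomes a squared norm plus a constant after a homeomorphism [8, 10]. A smooth function satisfying a global Polyak–Łojasiewicz inequality on a complete contractible manifold has a quadratic normal form on $S\times\mathbb R^k$ [3]. By giving up injectivity, we obtain exact converses with constraints, and with no uniqueness, growth or contractibility hypothesis.

Section 2 constructs continuous lifts. Section 3 builds smoother ones from families of feasible arcs. Section 4 applies that construction to the optimality conditions and shows by examples where the results stop.

## 2. Local coordinates; construction of polyhedral lifts.

We use four standard results on subanalytic sets.

**(T1)** If $g$ is continuous and subanalytic on a compact subanalytic set $X$, there are a finite simplicial complex $\mathcal K$ and a subanalytic homeomorphism $T:|\mathcal K|\to X$ such that $g\circ T$ is affine on each simplex [4, Chapter 4].

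**(T2)** A compact subanalytic set of dimension $k$ is the image of a compact $k$-dimensional analytic manifold under an analytic map $\pi$. If $g$ is analytic near the set, $\pi$ can be chosen so that, on each component, $g\circ\pi$ either vanishes identically or is locally a monomial times a nonvanishing function [1, Theorem 0.1 and Section 4].

**(T3)** If $g$ is bounded, continuous and subanalytic on a bounded subanalytic set $X$, then for small $\varepsilon>0$ the set $g^{-1}(0,\varepsilon)$ is subanalytically homeomorphic to a product $Y\times(0,\varepsilon)$, with $g$ as the second projection [5, Chapter 9].

**(T4)** A bounded subanalytic arc defined for small $t>0$ is, near $0$, a convergent power series in $t^{1/q}$ for some integer $q$. Each point of the closure of a subanalytic set is the initial point of an analytic arc that otherwise lies in the set [6].

Let $M$ be the set of $x\in\Omega\cap\operatorname{aff}C$ at which $h(x)=0$ and the restriction of $h$ to $\operatorname{aff}C$ has surjective derivative. It is an analytic manifold of dimension $d$. By [12, Proposition 1.1], we have $F=M\cap C$, and for each $x\in F$ there is $e\in T_xM$ with $x+e\in\operatorname{ri}C$. Put $F^\circ=M\cap\operatorname{ri}C$.

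Fix $\bar c\in\operatorname{ri}C$. Let $A$ be the polar of $C-\bar c$ within its linear span, and put $g_a(x)=\langle a,x-\bar c\rangle-1$. The set $A$ is compact. Within $M$, the inequalities $g_a\le0$, $a\in A$, describe $F$, and their strict versions describe $F^\circ$.

Call $e\in T_xM$ *inward* if $\langle a,e\rangle<0$ whenever $g_a(x)=0$. Regularity supplies an inward vector at every $x\in F$. If $x$ is not stationary, adding a small multiple of this vector to a descent direction in $T_F(x)$ gives an inward $e$ with $f'(x)e<0$.

Call a function *upper-$C^2$* if it is the infimum of a family of functions with uniformly bounded $C^2$ norms.

LEMMA 2.1: *Let $x\in F\setminus F^\circ$. Let $(z,t)\in\mathbb R^{d-1}\times\mathbb R$ be smooth coordinates on $M$ for which $-\partial/\partial t$ is inward at $x$. Then, near $x$,*

$$F=\{t\le b(z)\},\qquad F^\circ=\{t<b(z)\},$$

*where $b$ is upper-$C^2$.*

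PROOF: We have $\partial_tg_a(x)>0$ on the compact set of active indices. For $a$ in a small compact neighborhood $A_1$ of that set in $A$, the implicit-function theorem rewrites $g_a\le0$ as $t\le b_a(z)$. The domains and $C^2$ bounds are uniform in $a$. The other inequalities are strict near $x$. Take $b=\min_{a\in A_1}b_a$. ∎

Thus $F$ is a topological $d$-manifold with boundary, and its interior $F^\circ$ is dense. Since $f$ is analytic and nonconstant on the component of $M$ containing $F$, the set $S$ is nowhere dense in $F$.

It is classical that cutting a triangulated manifold so as to leave a tree of simplices produces a ball. We shall choose the trees according to $f$, and then use the following lemma to make both the ball and the objective convex.

LEMMA 2.2: *Let $K\subset\mathbb R^d$ be a triangulated convex polytope whose boundary $(d-1)$-simplices are its facets. Let $g$ be convex on $K$ and affine on each simplex, and let $G$ be a facet. Suppose that $c>\min_Gg$, or that $c=0$ and $g\equiv0$.*

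*Then there is $y\notin K$ such that $K\cup\operatorname{conv}(G\cup\{y\})$ is again such a polytope and retains all other facets of $K$. Moreover, the extension of $g$ that is affine on the new simplex and has $g(y)=c$ is convex.*

PROOF: The geometric assertion holds for any $y$ beyond the hyperplane of $G$ and sufficiently close to a point $y_0\in\operatorname{ri}G$. This settles the second case.

In the first case, choose $y_0$ with $g(y_0)<c$. Let $g_0$ be the affine function agreeing with $g$ on the old simplex adjacent to $G$. For $y$ close to $y_0$ we have $g_0(y)<c$, so the extension is convex across $G$. It is also convex across every other interior $(d-1)$-simplex. It is therefore convex on generic segments, and by continuity on all segments. ∎

We call this operation *stacking* on $G$.

THEOREM 2.3: *Under the assumptions of Section 1, every local minimizer of (1.1) is global if and only if (1.1) has a convex lift. In that case there is a lift with exactly $p$ pieces such that:*

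(a) *each $K_j$ is a polytope, $\Phi_j$ is subanalytic, and $f\circ\Phi_j$ is piecewise affine;*

(b) *each point of a dense open subset of $F$ has exactly one preimage among all the pieces;*

(c) *if $S$ is finite, the $\Phi_j$ map the interiors of the $K_j$ homeomorphically onto disjoint open sets whose union is dense in $F$.*

PROOF: If a lift exists, (1.2) excludes nonglobal local minimizers.

For the converse, assume $f_*=0$. Use (T1) to identify $F$ with $|\mathcal K|$, so that $f$ is affine on simplices. Then $S$ is a subcomplex of dimension less than $d$.

Since $F$ is a manifold with boundary, every simplex lies in a $d$-simplex, and every $(d-1)$-simplex lies in at most two. Moreover, any two $d$-simplices containing a simplex $\sigma$ are joined by a *chain around $\sigma$*. By this we mean a sequence of $d$-simplices containing $\sigma$ in which consecutive members share a facet. Indeed, the open star of $\sigma$ is a connected manifold, possibly with boundary, so removing the $(d-2)$-skeleton does not disconnect it.

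For a $d$-simplex $\Delta$, put $c(\Delta)=\min_\Delta f$, and let $\sigma(\Delta)$ be the face on which this minimum is attained.

Suppose $c(\Delta)>0$. Points of $\operatorname{ri}\sigma(\Delta)$ are not local minimizers, so some $d$-simplex containing $\sigma(\Delta)$ has a smaller value of $c$. Choose a shortest chain around $\sigma(\Delta)$ from $\Delta$ to such a simplex. Let $\ell(\Delta)$ be its length, and call its second member $\Delta'$ the *parent* of $\Delta$. One of the following holds:

- $c(\Delta')<c(\Delta)$;
- $c(\Delta')=c(\Delta)$ and $\sigma(\Delta')\supsetneq\sigma(\Delta)$;
- $\sigma(\Delta')=\sigma(\Delta)$ and $\ell(\Delta')<\ell(\Delta)$.

Passing repeatedly to parents therefore ends at a simplex with $c=0$. Also, the facet $\Delta\cap\Delta'$ contains $\sigma(\Delta)$, so the remaining vertex $v$ of $\Delta$ satisfies

$$f(v)>\min_{\Delta\cap\Delta'}f. \tag{2.1}$$

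*Case 1: $S$ is finite.* Each point of $S$ is a vertex. Choose a root $d$-simplex containing it. Give the other $d$-simplices containing that vertex parents along shortest chains, around the vertex, to the root. Inequality (2.1) still holds, and the $d$-simplices now form $p$ rooted trees.

For each tree, place a copy of the root in $\mathbb R^d$ and stack a copy of each simplex on the corresponding facet of its parent. No facet is needed twice. By (2.1) and Lemma 2.2, we obtain a convex polytope $K_j$ and a simplicial map $\Phi_j$ with $f\circ\Phi_j$ convex.

The interior of $K_j$ consists of the open $d$-simplices and the open facets used in stacking. Over all the pieces, these are mapped bijectively onto distinct open simplices of $\mathcal K$. Together with invariance of domain, this gives (a)–(c).

*Case 2: $S$ is arbitrary.* Fix a component $S_j$. We stack simplices whose vertices are labeled by vertices of $\mathcal K$. Repetitions are allowed, but the labels of each simplex must span a simplex of $\mathcal K$. The labels define $\Phi_j$. Stacking a vertex labeled $v$ on a facet produces $d$ new facets, each obtained by replacing one label by $v$.

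Begin with a simplex all of whose labels equal one vertex of $S_j$. Since $d\ge2$, stacking that same label produces as many facets as we wish. Using only labels in $S_j$, we can then pass from a facet labeled $(v,\dots,v)$ to one labeled $(v',\dots,v')$ whenever $vv'$ is an edge of $S_j$.

Since $S_j$ is connected, we can thus provide, for each $\Delta$ with $\sigma(\Delta)\subset S_j$, a separate facet whose labels are exactly the vertices of $\sigma(\Delta)$, with repetitions if necessary. So far the objective is zero, and the second case of Lemma 2.2 applies.

Starting from that facet, stack the remaining vertices of $\Delta$ one at a time. After each step but the last, pass to a facet that omits a repeated label. Each new label has $f>0$, while the facet has minimum zero, so Lemma 2.2 applies. The last simplex is a copy of $\Delta$. All the auxiliary simplices map into the $(d-1)$-skeleton.

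Finally, stack the simplices with $c>0$ on their parents. The required facets are available: $f$ is positive on them, whereas every facet used so far meets $S$. Each $d$-simplex of $\mathcal K$ now has exactly one copy, which proves (a) and (b). ∎

## 3. Construction of smooth lifts; families of feasible arcs.

A triangulation gives no control over derivatives, so we now use a different construction. Normalize $f$ so that $f_*=0$ and $f\le\exp(-2)$ on $F$. Put

$$\rho(s)=\exp(-1/s)\quad(s>0),\qquad\rho(s)=0\quad(s\le0).$$

This function is smooth and nondecreasing, and it is convex on $(-\infty,1/2]$. Let $I=[0,1]^{d-1}$.

DEFINITION: A *tower* consists of an upper-$C^2$ function $\beta:I\to[0,1/2]$ and a map

$$\Gamma:\{(v,s):v\in I,\ s\le\beta(v)\}\to F$$

such that $f(\Gamma(v,s))=\rho(s)$, and $\Gamma(v,s)=\Gamma(v,0)$ for $s\le0$. We require that $\Gamma$ be locally Hölder with exponent $1/2$, that it be smooth where $s<\beta(v)$, and that $\Gamma(\cdot,0)$ be smooth. The tower is *smooth* if $\Gamma$ is smooth everywhere.

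A tower is thus a family of feasible arcs descending to $S$.

PROPOSITION 3.1: *If the images of finitely many towers cover $F$, then (1.1) has a convex lift with $p$ pieces that has Hölder exponent $1/2$ and is smooth in the interior of each piece. If the towers are smooth, the lift is smooth.*

PROOF: The *bases* $\Gamma_i(I\times\{0\})$ are compact and connected, and they cover $S$. Fix a component $S_0$ and a point $x_0\in S_0$, and consider the towers with bases in $S_0$.

Any two points of $S_0$ are linked by a sequence of intersecting bases. They can therefore be joined by a smooth path in $S_0$, which pauses at each change of base. Contracting $I$ to a point and then following such a path gives a smooth map $H_i:I\times[0,1]\to S_0$ with $H_i(v,0)=\Gamma_i(v,0)$ and $H_i(v,1)=x_0$.

Choose the following smooth maps:

- $\psi:\mathbb R^{d-1}\to I$, taking the unit ball onto $I$;
- $\chi:\mathbb R^{d-1}\to[0,1]$, equal to $1$ for $\|z\|\le1$ and to $0$ for $\|z\|\ge2$;
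- $\tau:\mathbb R^{d-1}\times\mathbb R\to[0,1]$, equal to $0$ if $\|z\|\le3$ and $s\ge-1/2$, and equal to $1$ if $\|z\|\ge4$ or $s\le-1$.

Put $\tilde\beta_i(z)=\chi(z)\beta_i(\psi(z))$. For $s\le\tilde\beta_i(z)$, define

$$\tilde\Gamma_i(z,s)=\begin{cases}\Gamma_i(\psi(z),s)&\text{if }\|z\|<3\text{ and }s>-1/2,\\ H_i(\psi(z),\tau(z,s))&\text{if }\|z\|>2\text{ or }s<0.\end{cases}$$

The two regions are relatively open, and $s\le0$ throughout the second. The formulas therefore agree on the overlap, and $f\circ\tilde\Gamma_i=\rho(s)$. The image of $\tilde\Gamma_i$ contains that of $\Gamma_i$. Also, $\tilde\Gamma_i=x_0$ if $\|z\|\ge4$ or $s\le-1$.

Choose disjoint coordinate discs on the unit sphere of $\mathbb R^d$, one for each tower, and identify each with $\{\|z\|<5\}$. Transfer $\tilde\beta_i$ and $\tilde\Gamma_i$ to these discs, and extend them by $0$ and $x_0$. This gives an upper-$C^2$ function $\beta(\theta)$ on the sphere and a map $\Gamma(\theta,s)$. For small $\eta>0$, set

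$$K=\{r\theta:\|\theta\|=1,\ 0\le r\le1+\eta\beta(\theta)\},\qquad\Phi(r\theta)=\Gamma\big(\theta,(r-1)/\eta\big).$$

The map $\Phi$ is constant near the origin, and it inherits the required regularity from the towers.

Write $\beta=\inf\beta_a$, with the $\beta_a$ bounded in $C^2$. For $\eta$ small, independently of $a$, each hypersurface $r=1+\eta\beta_a(\theta)$ is so close to the unit sphere in $C^2$ that it bounds a convex body. The set $K$ is the intersection of these bodies, so it is convex. It contains the unit ball. Finally,

$$f(\Phi(y))=\rho\big((\|y\|-1)/\eta\big),$$

which is convex on $K$ because $\beta\le1/2$. Repeating the construction for each component of $S$ gives the lift. ∎

We next construct towers near the solution set. This requires no hypothesis on stationary points.

PROPOSITION 3.2: *Finitely many smooth towers cover a neighborhood of $S$ in $F$.*

PROOF: Apply (T2) to $F$ and $f$, obtaining $\pi:N\to F$. Discard the components of $N$ on which $f\circ\pi$ vanishes identically. The remaining image is closed and contains the dense set $F\setminus S$, so it is still $F$.

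Near each point of $\pi^{-1}(S)$ there are coordinates in which

$$f\circ\pi=u_1^{l_1}\cdots u_k^{l_k},\qquad k\ge1,\quad l_i>0.$$

Here the exponents are even because $f\ge0$, and the positive nonvanishing factor has been absorbed into $u_1$. Since $N$ is compact, the image of a neighborhood of $\pi^{-1}(S)$ is a neighborhood of $S$. Using compactness, reflections and permutations, it is enough to cover, for small $\delta$, the image of

$$\{u\in[0,\delta]^d:\ u_1\ge\dots\ge u_k\}. \tag{3.1}$$

Write $u_j=\delta z_1\cdots z_j$ for $j\le k$, with $z\in[0,1]^k$. Put $c_i=l_i+\dots+l_k$. Then

$$f\circ\pi=\delta^{c_1}z_1^{c_1}\cdots z_k^{c_k}.$$

For $i<k$, substitute $z_i=\exp(1)\rho(v_i)$ with $v_i\in[0,1]$. Take the numbers $u_j/\delta$, $j>k$, as the remaining components of $v\in I$. Then $f\circ\pi=\exp(-E(v))\,z_k^{c_k}$, where

$$E(v)=E_0+\sum_{i<k}\frac{c_i}{v_i},\qquad E_0=c_1\log(1/\delta)-\sum_{i<k}c_i.$$

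Choose $\delta$ so that $E_0\ge2$, and put $\beta=1/E$, with $1/\infty=0$. By the Cauchy–Schwarz inequality,

$$\beta(v)=\min\Big\{\frac{\lambda_0^2}{E_0}+\sum_{1\le i<k}\frac{\lambda_i^2v_i}{c_i}\ :\ \lambda_i\ge0,\ \sum_{i=0}^{k-1}\lambda_i=1\Big\}.$$

Hence $\beta$ is upper-$C^2$. Set

$$z_k=\exp\frac{E(v)-1/s}{c_k}\quad(0<s\le\beta(v)),\qquad z_k=0\quad(s\le0),$$

and define $\Gamma(v,s)=\pi(u)$. Then $f\circ\Gamma=\rho(s)$. Every point of (3.1) occurs: if $\beta(v)>0$, then $z_k$ takes all values in $[0,1]$, and if $\beta(v)=0$, then $u_k$ is necessarily zero.

Only the smoothness of $u_k$ remains to be checked. Let $\omega$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Where $s,v_1,\dots,v_{k-1}$ are positive, multiply the formula for $u_k$ by $\omega(E(v)-1/s)$. Elsewhere use zero. This extends $u_k$, and the extension is smooth where $s\ne0$.

Where the extension is nonzero, we have $1/v_i\le1+1/s$ for $i<k$, and all the $z_i$ are at most $\exp(1)$. Since $c_1\ge c_i$, it follows that

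$$(\delta z_1\cdots z_k)^{c_1}\le\text{const}\cdot\delta^{c_1}z_1^{c_1}\cdots z_k^{c_k}=\text{const}\cdot\rho(s).$$

Each derivative of the extension is therefore $O(s^{-q}\rho(s)^{1/c_1})$ for some $q$, uniformly in $v$, as $s\downarrow0$. Thus the extension is smooth across $s=0$. ∎

To treat the other points of $F$, we need to describe the stationary points that will be allowed.

DEFINITION: A stationary point $x$ is *simple* if there are smooth coordinates $(\xi,q)\in\mathbb R^k\times\mathbb R^{d-k}$ on $M$, centered at $x$, in which $F$ is locally $\mathbb R^k\times Q$ for a closed convex cone $Q$, and $\partial_qf(x)$ is positive on $Q\setminus\{0\}$. Such a point satisfies the *second-order condition* if $\partial_\xi^2f(x)$ is positive semidefinite.

Every stationary point in $\operatorname{ri}C$ is simple. In ordinary nonlinear programming, linear independence and strict complementarity imply simplicity, and the second-order condition is then that of [12, Theorem 3.3]. For second-order and semidefinite cones, simplicity follows from nondegeneracy and strict complementarity by the usual reduction, and the condition then includes the curvature term [2].

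We call $x\in F\setminus S$ a point of *type I* if it is not stationary. We call it a point of *type II* if it is simple and fails the second-order condition. Each type has a convenient coordinate system.

**Type I.** Choose an inward $e$ with $f'(x)e<0$, and a smooth map $z$ into $\mathbb R^{d-1}$ with $z(x)=0$ and $\ker z'(x)=\mathbb Re$. Then $(z,t)$, with $t=f$, are coordinates on $M$. Either $x\in F^\circ$, or Lemma 2.1 gives $F=\{t\le b(z)\}$ locally.

**Type II.** Apply the Morse lemma with parameters in a $\xi$-direction of negative curvature. This gives coordinates $(z,\xi)\in\mathbb R^{d-1}\times\mathbb R$ in which, locally,

$$F=Z\times\mathbb R,\qquad f=\mu(z)-\xi^2.$$

Here $\mu$ is smooth and $Z$ is a closed convex cone with interior. The cone $Z$ is subanalytic, because $Z\times\mathbb R$ is linearly isomorphic to $T_F(x)$.

Let $O$ be the open subanalytic subset of $M$ consisting of the nonstationary points of $F^\circ$. On $O$ the function $f$ is positive and is a submersion.

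LEMMA 3.3: *Suppose every point of $F\setminus S$ is of type I or II. For each $x\in O$ there is a continuous arc $w:[0,f(x)]\to F$, ending at $x$, with $f(w(t))=t$, such that $w\circ\rho$ is smooth.*

PROOF: Consider continuous arcs in $O$ that descend from $x$ and are parametrized by the value of $f$. Let $t_*$ be the infimum of the levels they reach.

Suppose $t_*>0$, and choose endpoints $x_i\to\bar x\in F$ with $f(\bar x)=t_*$. Use the coordinates just described at $\bar x$, and keep $z$ fixed. In type I decrease $t$, and in type II increase $|\xi|$. For large $i$ this continues the arc from $x_i$, within $O$, to a level below $t_*$. This contradiction shows that $t_*=0$.

Once the level is small enough, (T3) continues the arc subanalytically through all smaller positive levels. By (T4), this last portion is a power series in $t^{1/q}$ near $0$. It therefore has a limit in $S$, and its composition with $\rho$ is smooth near $s=0$.

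The rest of the arc is compact and lies in finitely many charts $(z,t)$ of $O$ with $t=f$. Smoothing $z$ as a function of $t$ in these charts, with the endpoint fixed, gives the required arc. ∎

PROPOSITION 3.4: *Suppose every point of $F\setminus S$ is of type I or II. Then each $x\in F\setminus S$ has a neighborhood in $F$ covered by finitely many towers. If $x$ is of type I, these towers can be taken smooth.*

PROOF: Choose a positive $t_1$ slightly less than $f(x)$.

In type I, let $B$ be a small closed cube about $0$, and let $G(z,t)$ be the point with coordinates $(z,t)$. Choose $t_2$ slightly greater than $f(x)$, and replace $b$ by $\min(b,t_2)$. If $x\in F^\circ$, take $b\equiv t_2$.

In type II, let $B$ be the intersection of $Z$ with a small closed cube about $0$, and put $b=\mu$. Let $G(z,t)$ be the point with coordinates $(z,\pm\sqrt{\mu(z)-t})$. We treat the two signs separately.

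In both cases, we can choose $B$ and $\kappa\in(0,t_1)$ so that $b>t_1+\kappa$ on $B$ and

$$G(z,t)\in F,\qquad f(G(z,t))=t\qquad(z\in B,\ t_1-\kappa\le t\le b(z)).$$

The points $G(z,t)$ with $t\ge t_1$ cover a neighborhood of $x$ in $F$. On $\operatorname{int}B\times(t_1-\kappa,t_1+\kappa)$, the map $G$ is a diffeomorphism onto an open subset of $O$.

Fix $z_0\in\operatorname{int}B$, and let $w$ be the arc of Lemma 3.3 ending at $G(z_0,t_1)$. After decreasing $\kappa$, we have $w(t)=G(\zeta(t),t)$ on $[t_1-\kappa,t_1]$, where $\zeta$ is smooth with values in $\operatorname{int}B$. Choose a smooth $\lambda:\mathbb R\to[0,1]$ equal to $0$ near $(-\infty,t_1-\kappa]$ and to $1$ near $[t_1,\infty)$.

By (T2), the set $B$ is covered by the images of finitely many smooth maps $z:I\to B$. For each of them put $\beta(v)=\rho^{-1}(b(z(v)))$, which is upper-$C^2$. With $t=\rho(s)$, define

$$\Gamma(v,s)=\begin{cases}G(z(v),t),&t_1\le t\le b(z(v)),\\ G\big(\lambda(t)z(v)+(1-\lambda(t))\zeta(t),\,t\big),&t_1-\kappa\le t\le t_1,\\ w(t),&0\le t\le t_1-\kappa.\end{cases}$$

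These points are feasible because $B$ is convex. The only failure of smoothness is the square root at $s=\beta(v)$ in type II, and that has Hölder exponent $1/2$. ∎

## 4. Applications: sufficiency of the first-order and second-order conditions.

THEOREM 4.1: *Under the assumptions of Section 1, the following are equivalent.*

(a) *Every stationary point of (1.1) is a global minimizer.*

(b) *There are a compact convex set $K\subset\mathbb R^d$ with nonempty interior and a $C^\infty$ map $\Phi$ of $K$ onto $F$ such that $f\circ\Phi$ is convex.*

(c) *Problem (1.1) has a convex lift with some Hölder exponent $\alpha>1/2$.*

PROOF (a $\Rightarrow$ b): Every point of $F\setminus S$ is of type I. By Propositions 3.2 and 3.4 and compactness, finitely many smooth towers cover $F$. In view of Proposition 3.1, it remains to show that $p=1$.

Keep the normalization $f_*=0$, and fix $\varepsilon>0$. At each $x\in F$ with $f(x)\ge\varepsilon$, take a type I coordinate box disjoint from $S$. Let $\chi\ge0$ be a smooth function with compact support in the box and $\chi(x)>0$. The time-one map of $-\chi\,\partial/\partial t$ takes $F$ into itself and fixes $S$. It moves all points near $x$, and it strictly lowers $f$ at every point that it moves.

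A finite composition of such maps lowers $f$ by a fixed positive amount on $F\cap\{f\ge\varepsilon\}$ and raises it nowhere. Some iterate of this composition therefore maps $F$ onto a connected subset of $\{f<\varepsilon\}$ containing $S$. Since $\varepsilon$ is arbitrary and $F$ is compact, $S$ is connected.

(b $\Rightarrow$ c): The map $\Phi$ is Lipschitzian.

(c $\Rightarrow$ a): Let $x$ be stationary with multiplier $\lambda$. Taylor's theorem for $f+\langle\lambda,h\rangle$ gives a constant $c'$ such that

$$f(x')-f(x)\ge-c'\|x'-x\|^2$$

for feasible $x'$ near $x$. If $x\notin S$, this contradicts (1.3), since $1/\alpha<2$ and $x_\tau\ne x$ for $\tau>0$. ∎

Under (b), the set $\{(\Phi(y),\gamma,y):y\in K,\ \gamma\ge f(\Phi(y))\}$ projects onto the whole epigraph of $f|_F$. Deleting its first component maps it diffeomorphically onto a convex set. It is therefore an extended convex lifting in the sense of [14, Definition 3.1]. For our class of programs, that method can thus prove sufficiency of the first-order condition whenever sufficiency holds.

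THEOREM 4.2: *In addition to the assumptions of Section 1, suppose every stationary point outside $S$ is simple. (This is automatic if $C=\mathbb R^n$.) Then the following are equivalent.*

(a) *Every stationary point outside $S$ fails the second-order condition.*

(b) *Problem (1.1) has a convex lift with Hölder exponent $1/2$.*

*In that case the lift can be chosen to have exactly $p$ pieces and to be smooth in their interiors.*

PROOF (a $\Rightarrow$ b): Every point of $F\setminus S$ is of type I or II. By Propositions 3.2 and 3.4 and compactness, finitely many towers cover $F$. Proposition 3.1 gives the lift.

(b $\Rightarrow$ a): Let $x\notin S$ be stationary. Write the arc of Proposition 1.1 as $y_\tau=(\xi_\tau,q_\tau)$ in the coordinates defining simplicity. By (1.3), for some $c>0$,

$$\partial_qf(x)q_\tau+\tfrac12f''(x)y_\tau y_\tau+o(\|y_\tau\|^2)\le-c\|y_\tau\|^2.$$

The first term is at least a positive multiple of $\|q_\tau\|$. Hence $q_\tau=O(\|y_\tau\|^2)$, and along a subsequence $y_\tau/\|y_\tau\|$ tends to a unit vector $(\xi,0)$. Dropping the first term, dividing by $\|y_\tau\|^2$ and passing to the limit gives $\partial_\xi^2f(x)\xi\xi<0$. ∎

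We finish with three limitations. First, the lift in Theorem 4.1 cannot be required to be analytic, even for polynomial data with a unique solution.

PROPOSITION 4.3: *On the unit disc, the function $f=x_1^6+x_1^2x_2^2+x_2^6$ has the origin as its only stationary point. This problem has no analytic convex lift, with any finite number of pieces.*

PROOF: The first assertion follows from $f'(x)x>0$ for $x\ne0$.

Suppose there is an analytic lift with $N$ pieces. Choose $N+1$ rational numbers $a\in(1,2)$. For small $t>0$, the points $(t^a,t^{3-a})$ are feasible and satisfy $f\le3t^6$. Along some sequence $t\downarrow0$, the points for two fixed exponents $a<a'$ lie in the image of one fixed piece $K$.

Write its map as $\Phi=(\phi_1,\phi_2)$, and choose a polytope $K'\supset K$ near which $\Phi$ is analytic. Consider the subanalytic set of $(y,y',t)\in K'\times K'\times(0,1)$ satisfying

$$\phi_1(y)=t^a,\qquad\phi_2(y')=t^{3-a'},\qquad(\phi_1\phi_2)^2\le3t^6\ \text{ on }[y,y']. \tag{4.1}$$

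By convexity of $f\circ\Phi$, it contains points with $t$ arbitrarily small. By (T4), there is an analytic arc $(y(s),y'(s),t(s))$ lying in this set for $s>0$, with $t$ vanishing to some order $c\ge1$ at $s=0$. For $0\le\lambda\le1$, expand

$$\phi_i\big((1-\lambda)y(s)+\lambda y'(s)\big)=s^{k_i}\big(P_i(\lambda)+O(s)\big),$$

where $P_i$ is analytic and not identically zero. The equations in (4.1) give $k_1\le ca$ and $k_2\le c(3-a')$, so $k_1+k_2<3c$. By analyticity, $P_1(\lambda)P_2(\lambda)\ne0$ for some $\lambda$. This contradicts the inequality in (4.1). ∎

Second, strict complementarity cannot be dropped from Theorem 4.2. Take

$$f=x_1(x_2^2-x_1)+x_2^6,\qquad F=C=[0,1]\times[-1,1].$$

The stationary points are the solution $(1,0)$ and the origin. The origin fails the condition of [12, Theorem 3.3] in the direction $(1,0)$.

For small $\eta>0$, the arc of Proposition 1.1 starting at $(0,\eta)$ satisfies $f(x_\tau)\le\eta^6-\tau$. On the rectangle $[0,\eta^2/8]\times[\eta/2,3\eta/2]$ we have $f\ge0$, and on its right side $f\ge\eta^4/64>\eta^6$. The arc must therefore reach the top or bottom side by time $\eta^6$. Thus $\eta/2\le L\eta^{6\alpha}$ for all small $\eta$, and no lift has Hölder exponent greater than $1/6$.

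Third, analyticity of the data cannot be weakened to $C^\infty$ smoothness. Let $S\subset\mathbb R^2$ be the closed topologist's sine curve. Let $G$ be the Green function of its complement with pole at infinity, extended by zero on $S$. By the Riemann mapping theorem, $G$ is continuous and has no critical point off $S$.

Put $f=\chi\circ G$, where $\chi$ is smooth, $\chi'>0$ on $(0,\infty)$, and $\chi$ is flat enough at $0$ to make $f$ smooth. On a large disc, the stationary points of $f$ are exactly its minimizers, the points of $S$. A convex lift would express $S$ as a finite union of continuous images of compact convex sets. Such a union is locally connected and $S$ is not, so this problem has no convex lift at all.
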